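# Best-Case Teaching Dimension, VC-Dimension and the Simplex Conjecture of Las Vergnas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Homogeneous halfspaces induce, on $n$ points in general position in $\mathbb{R}^r$, a concept class that is closed under complementation, has VC-dimension $r$, and is as large as these two properties permit. Some concept in this class can be taught with $r$ examples. We show that the last property does not follow from the others. For $r=99$ and $n=210$, and whenever $r\ge170$ and $n-r\ge170$, there is a class with the first three properties in which every concept needs more than $r$ examples. Classes with these three properties are the tope sets of uniform oriented matroids, and the concepts that can be taught with $r$ examples are the simplicial topes. Our result therefore disproves the simplex conjecture of Las Vergnas (1980), and does so for uniform oriented matroids. It also disproves the conjecture of Cordovil and Las Vergnas that uniform oriented matroids of equal rank and size are connected by mutations. In fact, every uniform oriented matroid is a minor of one without mutations. The construction is explicit and can be checked by hand.

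**Keywords:** teaching dimension, Vapnik-Chervonenkis dimension, maximum classes, corner peeling, oriented matroids, mutations

## 1. Introduction

A teaching set for a concept is a set of labeled examples that rules out all other concepts in the class (Goldman and Kearns, 1995). In recursive teaching (Zilles et al., 2011), one repeatedly removes a concept with a smallest teaching set. The cost of the first step is the best-case teaching dimension $\mathrm{TS}_{min}$, and the cost of the most expensive step is the recursive teaching dimension RTD. Doliwa et al. (2014) began the systematic comparison of these parameters with the VC-dimension. For arbitrary classes of VC-dimension $d$, the worst case is now known to be $\Theta(d^2)$ (Hu et al., 2017; Chen et al., 2026). It remains to understand which structural properties make teaching exactly as cheap as the VC-dimension suggests.

The main candidate of Doliwa et al. (2014) was maximum cardinality. They showed that teaching plans for maximum classes correspond to corner peelings and to acyclic unlabeled compression schemes. From a geometric sweeping argument of Rubinstein and Rubinstein (2012) they then inferred $\mathrm{TS}_{min}=\mathrm{RTD}=\mathrm{VCD}$. That argument turned out to be incorrect: building on work of Hall (2004), Chalopin et al. (2022) exhibited a maximum class without corners.

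This paper deals with the classes that are combinatorially closest to halfspaces. A class over $n$ instances that is closed under complementation and has VC-dimension $r$ contains at most $2\sum_{i<r}\binom{n-1}{i}$ concepts. Homogeneous halfspaces over points in general position attain this bound. We call any class that attains it a *class of pseudo-halfspaces*. Gärtner and Welzl (1994) showed that these are the tope sets of uniform oriented matroids of rank $r$, that is, the sets of cells of simple arrangements of pseudospheres. The smallest teaching set of a cell consists of its facets. For these classes, therefore, $\mathrm{TS}_{min}=\mathrm{VCD}$ says that some cell is a simplex.

Las Vergnas (1980) conjectured that every oriented matroid has a simplicial cell. This holds in rank 3 (Levi, 1926), for arrangements of real hyperplanes (Shannon, 1979), and for a family that includes the Euclidean oriented matroids (Mandel, 1982). In the uniform case, simplicial cells correspond to *mutations*, the changes of a single sign that lead to another oriented matroid. A stronger conjecture for this case, due to Cordovil and Las Vergnas, asserts that mutations connect all uniform oriented matroids of a given rank and size. Roudneff and Sturmfels (1988) record this conjecture and prove connectivity for the realizable ones.

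The closest negative results that we know of for the uniform case are those of Richter-Gebert (1993). He constructed arrangements of rank 4 with fewer simplicial cells than any real arrangement has, and an arrangement of 20 pseudoplanes in which *one* pseudoplane bounds no simplicial cell. Bokowski and Rohlfs (2001) reduced 20 to 17. Knauer and Marc (2023) discuss both conjectures and their relation to corner peeling.

Our contributions are the following:

- We construct classes of pseudo-halfspaces with $\mathrm{TS}_{min}>\mathrm{VCD}$, that is, uniform oriented matroids with no simplicial cell at all. They exist whenever rank and corank are at least 170.
- We conclude that the mutation graph has isolated vertices for all these parameters. Thus both conjectures are false.
- We show that every uniform oriented matroid occurs as a minor of such a counterexample.

The proof works with *flags*, which contain one oriented matroid of each rank. A flag directs the edges between sets of equal size that differ by one exchange. Our starting point is a flag over six instances with a directed cycle. Such cycles are the non-Euclidean phenomenon found by Fukuda (1982) and Mandel (1982). We combine flags by a product in the spirit of the unions of Lawrence and Weinberg (1981) and the connected sums of Richter-Gebert (1993).

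The new step is to twist this product by signs. The twist sends every possible source or sink into a small factor that has none. An obstruction at a single rank thereby spreads to all but a bounded number of ranks, and a product of three such flags yields the counterexample.

## 2. Definitions, Notation and Facts

The domain $X$ is finite and $n=|X|$. Labels are $+1$ and $-1$, so a concept is a map $C:X\to\{\pm1\}$ and its complement is $-C$. We write $\Phi_d(n)=\sum_{i=0}^d\binom ni$.

### 2.1 Teaching Complexity

For $C\in\mathcal C$, let $\mathrm{TS}(C;\mathcal C)$ be the least size of a set of instances on which no other concept of $\mathcal C$ agrees with $C$. Let $\mathrm{TS}_{min}(\mathcal C)$ be its minimum over $C\in\mathcal C$. Two concepts are *neighbors* if they differ on exactly one instance. A class is *shortest-path closed* if any two of its concepts are joined by a path of neighbors whose length is their Hamming distance. A class of VC-dimension $d$ is *maximum* if it has $\Phi_d(n)$ concepts.

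We use three facts from Doliwa et al. (2014, Lemmas 4, 16 and 30, and Theorem 31). None of them depends on corner peeling.

- $\mathrm{RTD}(\mathcal C)$ is the maximum of $\mathrm{TS}_{min}$ over the nonempty subclasses of $\mathcal C$.
- VCD and $\mathrm{TS}_{min}$ are additive under products of classes over disjoint domains.
- If $\mathcal C$ is shortest-path closed, then $\mathrm{TS}(C;\mathcal C)$ is the number of neighbors of $C$. If also $|\mathcal C|\ge2$, then $\mathrm{TS}_{min}(\mathcal C)<2\,\mathrm{VCD}(\mathcal C)$.

### 2.2 Chirotopes and Pseudo-Halfspaces

We consider maps $\chi$ from sequences of distinct instances to $\{\pm1\}$ that are *alternating*: a transposition reverses the sign. Juxtaposition denotes concatenation. A set $S$ that occurs in an argument of $\chi$ is listed in some fixed order. The order will not matter, because $S$ occurs an even number of times in each product that we consider.

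**Definition 1** *A* (uniform) chirotope of rank $r$ *over $X$ is an alternating map $\chi$ on sequences of length $r$ with the following property. For every $(r-2)$-set $S$ and all distinct $x,y,z,w\notin S$,*

$$\chi(Sxy)\chi(Szw),\quad \chi(Syz)\chi(Sxw),\quad \chi(Szx)\chi(Syw)\quad\text{are not all equal.}\tag{P}$$

Condition (P) is unaffected by permuting $x,y,z,w$. Signs of determinants of vectors in general position satisfy it, since the three corresponding products of determinants sum to zero.

Let $2\le r<n$. The two *circuits* on $r+1$ instances $x_0,\dots,x_r$ are the labeling

$$x_i\mapsto(-1)^i\chi(x_0\cdots x_{i-1}x_{i+1}\cdots x_r)$$

and its negative. Let $\mathcal C(\chi)$ be the class of all concepts that extend no circuit. The following facts are standard; see Björner et al. (1999, Chapters 3 and 4, in particular Theorem 3.6.2) and Gärtner and Welzl (1994).

1. Chirotopes, up to a global sign, are the uniform oriented matroids, and $\mathcal C(\chi)$ is the set of topes.
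2. On every set of $r+1$ instances, $\mathcal C(\chi)$ realizes all labelings except the two circuits. In particular, $\mathrm{VCD}(\mathcal C(\chi))=r$.
3. $\mathcal C(\chi)$ is closed under complementation, is shortest-path closed, and has $2\Phi_{r-1}(n-1)$ concepts. Thus it is a class of pseudo-halfspaces.

A tope is *simplicial* if it has exactly $r$ neighbors. By Section 2.1, this means that its smallest teaching set has size $r$.

### 2.3 Mutations

**Definition 2** *An $r$-set $B$ is a* mutation *of a chirotope $\chi$ of rank $r$ if reversing the sign of $\chi$ on the orderings of $B$, and nowhere else, yields a chirotope.*

For $x\in B$ and $y\notin B$, put $S=B\setminus\{x\}$ and

$$m_B(x,y):=\chi(Sx)\chi(Sy).$$

A sign matrix $m$ has rank one if and only if

$$m(x,y)\,m(x,y')\,m(x',y)\,m(x',y')=1\quad\text{for all rows }x,x'\text{ and columns }y,y'.\tag{1}$$

The next lemma is the part of the correspondence of Roudneff and Sturmfels (1988) that we need. We include its short proof.

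**Lemma 3** *Let $\chi$ be a chirotope of rank $r$, where $2\le r<n$.*

1. *$B$ is a mutation if and only if $m_B$ satisfies (1).*
2. *If $\chi$ has no mutation, then $\mathrm{TS}_{min}(\mathcal C(\chi))\ge r+1$.*

**Proof** A condition (P) that involves $B$ can be written with $B=S\cup\{x,x'\}$ and $y,y'\notin B$. Its terms are

$$\chi(Sxx')\chi(Syy'),\quad\chi(Sx'y)\chi(Sxy'),\quad\chi(Syx)\chi(Sx'y').$$

It survives the reversal of the first term exactly when the other two terms are opposite. This means $\chi(Sx'y)\chi(Sxy')\chi(Sxy)\chi(Sx'y')=1$, which is (1) for $m_B$.

For the second assertion, suppose that $C$ has a teaching set with at most $r$ instances. Enlarge it to an $r$-set $B$. For $y\notin B$, no concept agrees with $C$ on $B$ and with $-C$ on $y$. By Fact 2, this labeling of $B\cup\{y\}$ is a circuit. In either circuit on $B\cup\{y\}$, the product of the labels of $x\in B$ and $y$ is $-m_B(x,y)$. Hence $m_B(x,y)=C(x)C(y)$ for all $x\in B$ and $y\notin B$. So (1) holds, and $B$ is a mutation. ■

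## 3. Flags and Their Products

### 3.1 Flags

The following notion describes a complete chain of uniform oriented matroids, each of which is a quotient of the next.

**Definition 4** *A* flag *over $X$ is an alternating map $\chi$ on sequences of all lengths $0,\dots,n$ that satisfies (P) for sets $S$ of every size and has the following further property. For every $S$ and all distinct $x,y,z\notin S$,*

$$\chi(Sxy)\chi(Sz),\quad\chi(Syz)\chi(Sx),\quad\chi(Szx)\chi(Sy)\quad\text{are not all equal.}\tag{I}$$

*The restriction of $\chi$ to sequences of length $k$ is called* level $k$ *of the flag.*

Every level of a flag is a chirotope. For distinct $x,y\notin S$, define

$$\tau_S(x,y):=\chi(S)\,\chi(Sx)\,\chi(Sy)\,\chi(Sxy).$$

Then $\tau_S(y,x)=-\tau_S(x,y)$. Multiplying the terms of (I) by $\chi(S)\chi(Sx)\chi(Sy)\chi(Sz)$ shows that (I) is equivalent to

$$\tau_S(x,y),\quad\tau_S(y,z),\quad\tau_S(z,x)\quad\text{are not all equal.}\tag{2}$$

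For $\emptyset\ne B\subsetneq X$, the *exchange matrix* of $B$ is

$$T_B(x,y):=\tau_{B\setminus\{x\}}(x,y)\qquad(x\in B,\ y\notin B).$$

We call $B$ a *source* if all entries of $T_B$ are $+1$, a *sink* if all are $-1$, and *mixed* otherwise. These names refer to the graph with an edge from $S\cup\{x\}$ to $S\cup\{y\}$ whenever $\tau_S(x,y)=+1$.

The *reverse* of a flag is obtained by multiplying level $k$ by $(-1)^{k(k-1)/2}$ for every $k$. It is a flag, because the three terms in any condition (P) or (I) receive the same factor. The factors at levels $k$ and $k+2$ are opposite. Reversal therefore negates every $\tau_S$ and interchanges sources and sinks.

**Lemma 5** *If $B$ is a mutation of level $r$ of a flag, where $2\le r<n$, then $T_B$ satisfies (1).*

**Proof** With $S=B\setminus\{x\}$, we have

$$T_B(x,y)=m_B(x,y)\cdot\big[\chi(S)\chi(Sx)\big]\cdot\big[\chi(B)\chi(By)\big].$$

The first bracket does not depend on $y$, and the second does not depend on $x$. Both cancel in (1), so the claim follows from Lemma 3. ■

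### 3.2 Twisted Products

Let $\chi_1,\dots,\chi_p$ be flags over disjoint sets $X_1,\dots,X_p$, called *blocks*, and let $X$ be their union. For $S\subseteq X$ write $S_i=S\cap X_i$. The *type* of $S$ is the vector $(|S_1|,\dots,|S_p|)$. A *twist* is a function $\varepsilon$ from types to $\{\pm1\}$.

**Definition 6** *The* product *of $\chi_1,\dots,\chi_p$ with twist $\varepsilon$ is the alternating map determined by*

$$\chi(S_1S_2\cdots S_p)=\varepsilon(|S_1|,\dots,|S_p|)\prod_{i=1}^p\chi_i(S_i),$$

*where each $S_i$ is a sequence of distinct instances from $X_i$.*

Let $e_i$ denote the $i$-th unit vector. For $i<j$, put

$$q_{ij}(a):=\varepsilon(a)\,\varepsilon(a+e_i)\,\varepsilon(a+e_j)\,\varepsilon(a+e_i+e_j).$$

We write $\tau^{(i)}$ for the function $\tau$ of the flag $\chi_i$.

**Lemma 7** *Let $S$ have type $a$, and let $x,y\notin S$ be distinct. In the product,*

$$\tau_S(x,y)=\varepsilon(a)\,\varepsilon(a+2e_i)\,\tau^{(i)}_{S_i}(x,y)\qquad\text{if }x,y\in X_i,\tag{3}$$

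$$\tau_S(x,y)=q_{ij}(a)\qquad\text{if }x\in X_i,\ y\in X_j,\ i<j.\tag{4}$$

**Proof** List $S$ block by block. Moving $x$ to the end of its block costs the same sign in $Sx$ as in $Sxy$. Moving $y$ to the end of its block then costs the same sign in $Sy$ as in $Sxy$, because the block of $x$ does not come after the block of $y$. So all permutation signs cancel in $\tau_S(x,y)$.

In (3), the value $\varepsilon(a+e_i)$ occurs twice, and each factor from another block occurs four times. In (4), every factor that comes from one of the flags occurs an even number of times. ■

**Lemma 8**

1. *A product of two flags is a flag, for every twist.*
2. *A product of three flags is a flag, provided that (2) holds whenever $x,y,z$ lie in three different blocks.*
3. *A product of any number of flags with twist $\varepsilon\equiv1$ is a flag.*

**Proof** Let $p\le3$. Fix $S$ and a block $X_i$. Suppose that $W$ is a sequence in $X_i\setminus S$ and that $U$ is a sequence outside $X_i\cup S$. By Definition 6,

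$$\chi(SWU)=\chi_i(S_iW)\cdot\kappa(|W|,U),\tag{5}$$

where the sign $\kappa$ depends on $W$ only through its length.

Consider (P). Some block $X_i$ contains at least two of $x,y,z,w$. Up to a permutation of these instances, there are three cases.

*Case 1: $x,y,z,w\in X_i$.* By (5), the three terms equal those of a condition (P) for $\chi_i$.

*Case 2: $x,y,z\in X_i$ and $w\notin X_i$.* By (5), the three terms are those of a condition (I) for $\chi_i$, multiplied by the common sign $\kappa(2,\emptyset)\kappa(1,w)$.

*Case 3: $x,y\in X_i$ and $z,w\notin X_i$.* By (5),
$$\chi(Syz)\chi(Sxw)=\chi(Sxz)\chi(Syw)=-\chi(Szx)\chi(Syw),$$
so two of the terms are opposite.

Now consider (I). If $x,y,z\in X_i$, its terms are those of a condition (I) for $\chi_i$, up to a common sign. If $x,y\in X_i$ and $z\notin X_i$, then (5) gives $\chi(Syz)\chi(Sx)=-\chi(Szx)\chi(Sy)$. The only remaining case is that of three different blocks. This proves the first two assertions. The third follows from the first by induction on $p$. ■

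Over a set with at most two elements, (P) and (I) are vacuous. Taking a product of singletons therefore shows that there is a flag over every finite set.

## 4. Flags without Sources and Sinks

We first eliminate sources and sinks from one level. We then use twists to eliminate them from almost all levels.

### 4.1 A Single Level

**Lemma 9** *There is a flag over six instances in which no 3-set is a sink.*

**Proof** Take three blocks of size two, with arbitrary flags. Write types as strings of three digits, and let

$$\varepsilon(a)=-1\iff a\in\{200,\ 020,\ 002,\ 210,\ 201,\ 120\}.$$

Suppose that $x\in X_1$, $y\in X_2$ and $z\in X_3$ lie outside $S$. Then $S$ has a type $a\in\{0,1\}^3$. By (4), condition (2) fails only if $q_{12}(a)=q_{23}(a)=-q_{13}(a)$. Table 1 shows that this does not happen. By Lemma 8, the product is a flag.

| $a$ | 000 | 100 | 010 | 001 | 110 | 101 | 011 | 111 |
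|---|---|---|---|---|---|---|---|---|
| $q_{12}(a)$ | + | + | + | + | + | − | + | + |
| $q_{23}(a)$ | + | + | − | − | − | + | + | + |
| $q_{13}(a)$ | + | + | + | − | − | − | + | + |

Table 1: Verification of condition (2).

A 3-set $B$ has one of seven types. For each of them, Table 2 names the blocks of an instance $x\in B$ and an instance $y\notin B$ with $T_B(x,y)=+1$. The last column lists the four values of $\varepsilon$ in the order in which they appear in the definition of $q_{ij}$.

| type of $B$ | block of $x$ | block of $y$ | $T_B(x,y)$ | evaluation |
|---|---|---|---|---|
| 210 | 1 | 2 | $q_{12}(110)$ | $(+)(-)(-)(+)$ |
| 120 | 1 | 3 | $q_{13}(020)$ | $(-)(-)(+)(+)$ |
| 021 | 2 | 3 | $q_{23}(011)$ | $(+)(+)(+)(+)$ |
| 012 | 2 | 1 | $-q_{12}(002)$ | $-\,(-)(+)(+)(+)$ |
| 102 | 3 | 1 | $-q_{13}(101)$ | $-\,(+)(-)(+)(+)$ |
| 201 | 3 | 2 | $-q_{23}(200)$ | $-\,(-)(-)(-)(+)$ |
| 111 | 1 | 2 | $q_{12}(011)$ | $(+)(+)(+)(+)$ |

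Table 2: Every 3-set has an outgoing edge. The first six types form a directed cycle.

Hence no 3-set is a sink. ■

**Lemma 10** *There is a flag $\zeta$ over a set $Z$ of twelve instances in which every 3-set is mixed.*

**Proof** Let $\chi_2$ be the flag from Lemma 9, and let $\chi_1$ be the reverse of a disjoint copy of it. Let $\zeta$ be their product with twist $\varepsilon\equiv1$. Consider a 3-set $B$.

If $B$ meets $X_1$, then (4) gives $T_B(x,y)=+1$ for $x\in B_1$ and $y\in X_2\setminus B$. Otherwise $B\subseteq X_2$. Since $B$ is not a sink of $\chi_2$, (3) again gives an entry $+1$.

If $B$ meets $X_2$, then $T_B(x,y)=-1$ for $x\in B_2$ and $y\in X_1\setminus B$. Otherwise $B\subseteq X_1$. Since $B$ is not a source of $\chi_1$, (3) again gives an entry $-1$. ■

### 4.2 Almost All Levels

The next lemma is the central step. We attach $\zeta$ to an arbitrary flag. In the case $s=+1$, the twist directs every exchange between the two blocks toward the sets with exactly three instances in $Z$. None of these sets can be a sink.

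**Lemma 11** *Let $\alpha$ be a flag over a set $A$ of $m\ge1$ instances, disjoint from $Z$, and let $s\in\{\pm1\}$. There is a twist for which the product of $\alpha$ and $\zeta$ has the following properties.*

1. *If $3\le|B|\le m+3$, then $T_B$ has an entry equal to $s$.*
2. *For $x\in B\cap A$ and $y\in A\setminus B$, the entry $T_B(x,y)$ equals the entry $T_{B\cap A}(x,y)$ computed in $\alpha$.*

**Proof** Choose signs $g(0),\dots,g(12)$ such that

$$g(b)\,g(b+1)=\begin{cases}s&\text{if }b<3,\\-s&\text{if }b\ge3.\end{cases}$$

Put $\varepsilon(a,b)=g(b)^a$, where $a$ counts instances in $A$ and $b$ counts instances in $Z$. The product is a flag by Lemma 8. We have

$$\varepsilon(a,b)\,\varepsilon(a+2,b)=1\qquad\text{and}\qquad q_{12}(a,b)=g(b)\,g(b+1).$$

The first identity and (3) give the second assertion. For the first assertion, let $B$ have type $(a,b)$ with $3\le a+b\le m+3$.

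*Case 1: $b<3$.* Then $a\ge1$. Pick $x\in B\cap A$ and $y\in Z\setminus B$. By (4), $T_B(x,y)=q_{12}(a-1,b)=s$.

*Case 2: $b>3$.* Then $a\le m-1$. Pick $x\in B\cap Z$ and $y\in A\setminus B$. By (4), $T_B(x,y)=-q_{12}(a,b-1)=s$.

*Case 3: $b=3$.* By (3), the matrix $T_B$ contains the exchange matrix of $B\cap Z$ in $\zeta$, or its negative, as a submatrix. By Lemma 10, this submatrix contains both signs. ■

**Theorem 12** *For every $n\ge36$, there is a flag over $n$ instances in which every set $B$ with $15\le|B|\le n-21$ is mixed.*

**Proof** Start with any flag over a set $A$ of $m=n-24$ instances. Apply Lemma 11 with $s=+1$ to obtain a flag over $A\cup Z$. Apply the lemma to this flag, with $s=-1$ and a new copy $Z'$ of $Z$.

Let $15\le|B|\le n-21=m+3$. By the first assertion of Lemma 11, used for the second application, $T_B$ has an entry $-1$.

Moreover, $3\le|B\setminus Z'|\le m+3$. So the exchange matrix of $B\setminus Z'$ in the flag over $A\cup Z$ has an entry $+1$. By the second assertion of Lemma 11, this entry also occurs in $T_B$. ■

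## 5. Best-Case Teaching Dimension and VC-Dimension

### 5.1 Pseudo-Halfspaces with $\mathrm{TS}_{min}$ Exceeding VCD

In a product of flags from Theorem 12, a mutation has to be almost a union of blocks. A suitable choice of the rank makes this impossible.

**Lemma 13** *Let $n=n_1+\dots+n_p$. Suppose that*

1. *$36\le n_i<\min\{r,n-r\}$ for every $i$, and*
2. *$r-\sum_{i\in J}n_i\notin[-40,28]$ for every $J\subseteq\{1,\dots,p\}$.*

*Then there is a chirotope of rank $r$ over $n$ instances that has no mutation.*

**Proof** Take flags from Theorem 12 over blocks $X_1,\dots,X_p$ of sizes $n_1,\dots,n_p$. Their product with twist $\varepsilon\equiv1$ is a flag by Lemma 8. Let $\chi$ be its level $r$, and suppose that $B$ is a mutation of $\chi$.

By Lemma 5, $T_B$ satisfies (1). By Lemma 7, its entries for $x\in X_i$ and $y\in X_j$ are $+1$ if $i<j$ and $-1$ if $i>j$. For $i=j$, they are the entries of the exchange matrix of $B_i$ in the $i$-th flag.

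Call block $i$ *split* if $\emptyset\ne B_i\ne X_i$. Let block $i$ be split. By the first assumption, we can fix $x'\in B\setminus X_i$ and $y'\notin B\cup X_i$. For all $x\in B_i$ and $y\in X_i\setminus B_i$, (1) gives

$$T_B(x,y)=T_B(x,y')\,T_B(x',y)\,T_B(x',y').$$

The right-hand side does not depend on the choice of $x$ and $y$ within the block. Denote its value by $s_i$. Thus $B_i$ is a source or a sink of the $i$-th flag, and Theorem 12 yields

$$|B_i|\le14\qquad\text{or}\qquad|B_i|\ge n_i-20.\tag{6}$$

If two blocks $i<j$ are split, apply (1) with one row and one column from each of them. This gives $s_is_j=-1$. Three signs cannot be pairwise opposite, so at most two blocks are split.

Let $J=\{i:|B_i|\ge n_i-20\}$. Then

$$r-\sum_{i\in J}n_i=\sum_{i\notin J}|B_i|-\sum_{i\in J}\big(n_i-|B_i|\big).$$

A block that is not split contributes $0$ to the right-hand side. By (6), a split block contributes a number in $[-20,14]$. The total lies in $[-40,28]$, which contradicts the second assumption. ■

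We can now prove the main result.

**Theorem 14** *Suppose that $r=99$ and $n=70p$ for an integer $p\ge3$, or that $r\ge170$ and $n-r\ge170$. Then there is a chirotope $\chi$ of rank $r$ over $n$ instances that has no mutation. The class $\mathcal C=\mathcal C(\chi)$ of pseudo-halfspaces satisfies*

$$\mathrm{RTD}(\mathcal C)\ \ge\ \mathrm{TS}_{min}(\mathcal C)\ >\ \mathrm{VCD}(\mathcal C)=r.$$

*In particular, there is a uniform oriented matroid of rank 99 on 210 elements that has no simplicial tope.*

**Proof** In the first case, use $p$ blocks of size 70. We have $70<99$ and $70<111\le n-r$. The numbers in the second assumption of Lemma 13 are $99,\ 29,\ -41,\ -111,\dots$, so the lemma applies.

In the second case, we may assume $n\ge2r$. Indeed, the dual of a chirotope has rank $n-r$ and assigns to $X\setminus B$ the sign of $B$, up to a fixed permutation sign (Björner et al., 1999, Section 3.5). Its mutations are therefore the complements of the original ones.

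Put $\ell=\lceil(r+41)/2\rceil$ and $u=r-29$. Since $r\ge170$,

$$36\le\ell\le u,\qquad3\ell\le2r,\qquad4\ell\le2r+84\le3u+1.$$

It follows that $(p+1)\ell\le pu+1$ for every $p\ge3$. The intervals $[p\ell,pu]$ with $p\ge3$ thus cover all integers from $3\ell$ on. In particular, $n$ is a sum of integers $n_i\in[\ell,u]$.

These integers satisfy the first assumption of Lemma 13. If $|J|\le1$, then $r-\sum_{i\in J}n_i\ge29$. If $|J|\ge2$, then $r-\sum_{i\in J}n_i\le r-2\ell\le-41$. So the second assumption holds as well.

The statements about teaching and about simplicial topes follow from Lemma 3 and Sections 2.1 and 2.2. ■

### 5.2 Mutation Graphs and Minors

The *mutation graph* for $(r,n)$ has the uniform oriented matroids of rank $r$ on $n$ elements as its vertices. Two of them are adjacent if they differ by one mutation.

**Corollary 15** *For all $(r,n)$ in Theorem 14, the mutation graph has an isolated vertex and is disconnected. This remains true if oriented matroids are identified under relabeling and reorientation.*

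**Proof** The chirotope from Theorem 14 is an isolated vertex. A realizable chirotope has a simplicial tope (Shannon, 1979), and hence a mutation by Lemma 3. Having a mutation is invariant under relabeling and reorientation, so these two vertices stay distinct after the identification. ■

For disjoint sets $Y,D\subseteq X$ with $|D|\le r\le|D|+|Y|$, the map $B\mapsto\chi(BD)$ is a chirotope of rank $r-|D|$ over $Y$. It is called a *minor* of $\chi$. The absence of mutations places no restriction on minors.

**Theorem 16** *Every uniform oriented matroid is a minor of a uniform oriented matroid without simplicial topes.*

**Proof** Let $\psi$ be a chirotope of rank $k$ over $Y$. We first extend $\psi$ to a flag. We use the fact that a uniform oriented matroid of positive rank has a uniform single-element extension, for instance a lexicographic one (Björner et al., 1999, Section 7.2). Dually, one of positive corank has a uniform single-element lifting.

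If $k>0$, let $\psi'$ be an extension of $\psi$ by a new element $w$, and define level $k-1$ by $S\mapsto\psi'(Sw)$. If $k<|Y|$, let $\psi''$ be a lifting, that is, a chirotope of rank $k+1$ over $Y\cup\{w\}$ with $\psi''(Sw)=\psi(S)$. Define level $k+1$ as the restriction of $\psi''$ to $Y$.

In both cases the new level is a chirotope. The conditions (I) between the new level and level $k$ are conditions (P) with fourth instance $w$. Repeating these two steps yields a flag over $Y$.

Taking a product with another flag if necessary, we obtain a flag over $m\ge46$ instances. Use it as the starting flag in the proof of Theorem 12. Apply the construction of Lemma 13 to three copies of the result, with $n_i=m+24\ge70$ and $r=n_i+29$. Both assumptions of the lemma hold, so the resulting chirotope $\chi$ has no mutation.

Let $D$ consist of $r-k$ instances outside the first copy of $Y$. Every twist depends only on types. Hence, for sequences $B$ of length $k$ in this copy, $\chi(BD)=\pm\psi(B)$ with a sign independent of $B$. ■

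### 5.3 Maximum Classes and Larger Gaps

Fixing the label of one instance turns a class of pseudo-halfspaces into a maximum class. Geometrically, this sends one pseudosphere to infinity. In the example of Richter-Gebert (1993), corner peeling fails for a particular choice of this instance. In ours it fails for every choice.

**Corollary 17** *Let $\mathcal C$ be a class from Theorem 14. For every $x\in X$, the class*

$$\mathcal C_x=\{C_{|X\setminus\{x\}}:\ C\in\mathcal C,\ C(x)=+1\}$$

*is maximum of VC-dimension $r-1$ and satisfies $\mathrm{TS}_{min}(\mathcal C_x)\ge r$.*

**Proof** Since $\mathcal C$ is closed under complementation, $|\mathcal C_x|=\Phi_{r-1}(n-1)$. If $\mathcal C_x$ shattered an $r$-set $B$, then $\mathcal C$ would shatter $B\cup\{x\}$. By Sauer's lemma, $\mathcal C_x$ is therefore maximum of VC-dimension $r-1$. Adding the example $(x,+1)$ to a teaching set in $\mathcal C_x$ gives a teaching set in $\mathcal C$, which has size at least $r+1$. ■

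By Corollary 28 of Doliwa et al. (2014), none of the classes $\mathcal C_x$ has an unlabeled compression scheme of size $r-1$ with the acyclic non-clashing property.

If uniformity is dropped, the gap can be made proportional to the rank.

**Corollary 18** *For every $t\ge1$, there is an oriented matroid of rank $99t$ in which every tope has at least $100t$ neighbors.*

**Proof** Take the direct sum of $t$ copies of the example of rank 99. Its topes are the $t$-tuples of topes of that example, and the numbers of neighbors add up. ■

## 6. Conclusions

Pseudo-halfspaces have the same cardinality, VC-dimension and symmetry as halfspaces in general position, and they are shortest-path closed. We have shown that these properties together do not guarantee even one concept with a teaching set of size VCD. In geometric terms, a simple arrangement of pseudospheres need not have a simplicial cell. A single directed cycle over six instances causes the failure, once twisted products have carried it to almost all levels of a flag.

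Two questions are left open. First, we have not tried to minimize the rank. Simplicial cells always exist in rank 3, and our construction does not decide the uniform case in ranks 4 to 98. Second, for uniform oriented matroids we proved only $\mathrm{TS}_{min}\ge\mathrm{VCD}+1$, while shortest-path closure gives $\mathrm{TS}_{min}<2\,\mathrm{VCD}$. It would be interesting to know whether the linear gap of Corollary 18 also occurs in the uniform case.
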